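# Sliding Windows Lower the Double Descent Exponent: Small Singular Values of Random Hankel Matrices with Application to Multi-Task Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix analyses of multi-task regression assume independent training examples, whereas forecasters are trained on overlapping windows of a series. We prove that overlap changes the exponent of the risk at the interpolation threshold. Our main result is that the singular values of a normalized square complex Gaussian Hankel matrix have a negative moment of some order $p>1$ that is bounded uniformly in the dimension. With independent entries, even the negative moment of order one diverges. It follows that the Hankel law of Bryc, Dembo and Jiang gives mass $O(x^p)$ to $[-x,x]$, so it has zero density at the origin. We apply this to long-horizon multivariate forecasting with ridge penalty $1/\gamma$. On independent windows the double descent peak has height of order $\gamma^{1/2}$. On sliding windows the risk is $O(\gamma^{1/2-\delta})$ at every aspect ratio, for an absolute constant $\delta>0$.

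## 1 Introduction

Multi-task learning lets related regression problems share part of their weights. Ilbert et al. [13] analysed a ridge estimator of this kind with random matrix theory and applied the idea to forecasting, with one task per channel. Their theory uses independent examples. Their experiments, following standard practice, cut each channel into windows with stride one. The design is then a Hankel matrix, with only $n+d-1$ distinct entries for $n$ examples in dimension $d$.

The spectrum of such a matrix is known to differ from the Marchenko–Pastur law [5]. We ask whether this changes only the constants in the risk or also its order of magnitude. The natural place to look is the interpolation threshold $d=n$, where the risk is governed by the smallest singular values. Moment computations give little information about these.

**Our Method.** We study the inverse of the Hankel matrix in the Fourier basis, where its entries satisfy a three-term quadratic relation. We use this relation to build perturbations of the data, one for each frequency scale, that have a common effect but are nearly orthogonal under Gaussian integration by parts. The inverse therefore cannot keep the same size across many scales. An induction on scales then gives polynomial decay.

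**Contributions and Main Results.**

1. We bound a negative moment of order $p>1$ for square complex Gaussian Hankel matrices (Theorem 1). Their least singular value is at least of order $n^{-1/p}$, compared with $n^{-1}$ for independent entries.
2. We prove that the limiting Hankel law has zero density at the origin, with a power-law bound, and that its second negative moment is infinite (Theorem 2).
3. We prove that sliding windows lower the exponent of the double descent peak of the multi-task forecaster (Theorem 3).

**Applications.** Theorem 3 allows coloured non-Gaussian series, arbitrary dependence between channels, and targets taken from the series itself. It shows that two training sets whose windows have the same marginal law can yield risks that differ by a power of $\gamma$.

## 2 Related Work

**High-Dimensional Regression.** Exact ridge risks for independent examples appear in [6, 9], and [13] treats the multi-task case. Correlated examples with a separable covariance are studied in [2], and multiple descent caused by degeneracy and dependence in [12]. Block-Hankel matrices recover the Marchenko–Pastur law when the number of independent channels diverges [14]. Here the number of channels is fixed.

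**Random Hankel Matrices.** Bryc, Dembo and Jiang [5] proved that the limiting Hankel law exists and is not unimodal. Their simulations show a dip at the origin. Sen and Virág [17] proved that the symmetric Toeplitz law has a bounded density, and [4] records the existence of a density as open in the Hankel case. Numerical studies of eigenvectors and condition numbers appear in [3, 16]. We know of no earlier proof that the Hankel law gives mass $o(x)$ to $[-x,x]$.

**Tools.** We use the circulant embedding as in [17], and the classical fact that the inverse of a Hankel matrix is a Bezoutian [10]. Lemma 2 is a consequence of the basic $L^2$ identity of [11]. Lemma 3 is a block version of the averaging estimates of Wegner [18] and Aizenman–Molchanov [1]. The use of many scales in Lemma 4 is inspired by Furstenberg's theorem [8] and the Mermin–Wagner argument [15].

## 3 Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{S_p}$ for the Schatten norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Subscripts that are sets denote subvectors and submatrices. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

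### 3.1 Regression Model

Each of $T$ channels $z^{(t)}$ is cut into $n$ windows with look-back $d$ and horizon $q$:
$$X^{(t)}=\big(z^{(t)}_{i+j}\big)_{0\le i<n,\ 0\le j<d},\qquad Y^{(t)}=\big(z^{(t)}_{i+d+j}\big)_{0\le i<n,\ 0\le j<q}.$$
The forecaster for channel $t$ is $\hat W_t=\hat W_0+\hat V_t$, where the shared and specific weights minimize
$$\frac{\|W_0\|^2}{\lambda}+\sum_{t=1}^T\frac{\|V_t\|^2}{\gamma}+\frac1n\sum_{t=1}^T\big\|Y^{(t)}-X^{(t)}(W_0+V_t)\big\|^2. \tag{1}$$
This is the objective of [13] with equal task penalties, up to a rescaling of $(\lambda,\gamma)$. The test risk is
$$\mathcal R_n(\lambda,\gamma)=\frac1{Tq}\sum_{t=1}^T\mathbb E\big\|\mathbf y^{(t)}-\hat W_t^\top\mathbf x^{(t)}\big\|^2,$$
where $(\mathbf x^{(t)},\mathbf y^{(t)})$ is a window from an independent copy of channel $t$.

### 3.2 Assumptions

**Assumption 1 (Linear processes).** Each channel has the form $z_i=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{i-j}$. The $\varepsilon_i$ are real, i.i.d., centred, sub-Gaussian and of variance one. The real filter $\psi$ is summable, and $\sum_j\psi_je^{\mathrm ij\omega}$ never vanishes. Filters and innovation laws may differ between channels, and the channels may be dependent.

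**Assumption 2 (High-dimensional asymptotics).** As $n\to\infty$, $T$ is fixed, and $d/n$ and $q/n$ have limits in $(0,\infty)$.

## 4 Main Theoretical Results

### 4.1 Small Singular Values

Let $\mathsf H_n=n^{-1/2}(z_{i+j})_{0\le i,j<n}$, where the $z_i$ are independent standard complex Gaussian variables.

**Theorem 1 (A negative moment of order above one).** *There are absolute constants $p\in(1,3/2]$ and $C$ such that, for every $n\ge2$,*
$$\frac1n\,\mathbb E\sum_{j=1}^n\sigma_j(\mathsf H_n)^{-p}\le C.$$
*In particular, $\mathbb P\big(\sigma_n(\mathsf H_n)\le\tau n^{-1/p}\big)\le C\tau^p$ for all $\tau>0$.*

Reversing the rows gives the same statement for non-symmetric Toeplitz matrices. For a Gaussian matrix with independent entries and the same normalization, the least singular value is of order $1/n$ [7].

### 4.2 The Hankel Law at the Origin

We use the following result of [5]. For real i.i.d. variables $\varepsilon_i$ of variance one, the empirical eigenvalue distribution of $n^{-1/2}(\varepsilon_{i+j})_{0\le i,j<n}$ converges weakly, almost surely, to a symmetric law $\mu_H$ that does not depend on the law of $\varepsilon_0$.

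**Theorem 2 (Vanishing at the origin).** *With $p$ as in Theorem 1,*
$$\int|x|^{-p}\,d\mu_H(x)<\infty\qquad\text{and}\qquad\int x^{-2}\,d\mu_H(x)=\infty.$$
*Hence $\mu_H([-x,x])\le Cx^p$ for $x>0$, and the distribution function of $\mu_H$ has derivative zero at the origin.*

### 4.3 A Simplified Model

Consider single-task ridge regression with white inputs, $d=n$, and independent label noise of variance one. Put
$$\varphi_\gamma(s)=\frac{s}{(s+1/\gamma)^2}.$$
The noise contributes $\frac1n\operatorname{tr}\varphi_\gamma(X^\top X/n)$ to the excess risk. For independent examples this converges to the Marchenko–Pastur integral
$$\int_0^4\varphi_\gamma(s)\,\frac1{2\pi}\sqrt{\frac{4-s}{s}}\,ds\ \sim\ \tfrac12\gamma^{1/2}\qquad(\gamma\to\infty). \tag{2}$$
For sliding windows it converges to $\int\varphi_\gamma(x^2)\,d\mu_H(x)$. By Theorem 2, this tends to infinity with $\gamma$ but is $O(\gamma^{1-p/2})$. The peak therefore persists with a smaller exponent.

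## 5 Application to Multivariate Time Series Forecasting

In forecasting, the targets overlap with the inputs. The exponent is still lowered.

**Theorem 3 (Height of the peak).** *There is an absolute constant $\delta>0$ with the following property.*

*(a) Under Assumptions 1 and 2, for all $\gamma\ge1$ and $0<\lambda\le\gamma$,*
$$\limsup_{n\to\infty}\mathcal R_n(\lambda,\gamma)\le C\gamma^{1/2-\delta}.$$
*Here $C$ depends only on $T$, the marginal laws of the channels, and $\lim q/n$.*

*(b) Suppose the channels are standard Gaussian white noises and $d=n$, and replace the training windows by $n$ independent windows with the same law. For fixed $\lambda$, both $\liminf_n\mathcal R_n$ and $\limsup_n\mathcal R_n$ equal $(\frac12+o(1))\gamma^{1/2}$ as $\gamma\to\infty$.*

The constant in (a) does not depend on $\lim d/n$, so the peak has not merely moved to another aspect ratio.

## 6 Conclusions and Future Works

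Overlapping windows produce polynomially fewer small singular values than independent ones, and this lowers the exponent of the double descent peak. The critical order $\sup\{p:\int|x|^{-p}d\mu_H<\infty\}$ lies in $(1,2]$, and its value remains open. So does the corresponding question for weights that are fully shared across channels.

# Appendix

**Roadmap.** Section A introduces the inverse kernel and an integration by parts inequality. Section B proves the two main estimates. Section C iterates them to prove Theorem 1. Sections D and E prove Theorems 2 and 3. Section F states the limitations.

## A The Fourier Model

### A.1 The inverse kernel

Let $M$ be the power of two with $2n\le M<4n$. We call the elements of $\mathbb Z/M\mathbb Z$ *sites*. For each site $x$, put
$$w_x=e^{2\pi\mathrm ix/M},\qquad u_x=M^{-1/2}(1,w_x,\dots,w_x^{n-1})^\top.$$
With independent standard complex Gaussian variables $\xi_x$, define
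$$H=\sum_x\xi_xu_xu_x^\top,\qquad K_{xy}=u_x^\top H^{-1}u_y.$$
The discrete Fourier transform is unitary, so $H$ has the law of $\sqrt{n/M}\,\mathsf H_n$. Any $n$ of the vectors $u_x$ are linearly independent. Thus $H$ is almost surely invertible, and remains so when one term is removed. Since $\sum_xu_xu_x^*=I$, the nonzero singular values of $K$ are those of $H^{-1}$.

The matrix $K$ is symmetric and rational in $\xi$. Writing $\partial_x,\bar\partial_x$ for the Wirtinger derivatives in $\xi_x$, we have
$$\partial_yK_{xx'}=-K_{xy}K_{yx'}. \tag{3}$$

**Lemma 1.**

*(a) The law of $K$ is invariant under translation of the sites.*

*(b) $\mathbb E|K_{xx}|^{3/2}\le C$, and no entry of $K$ is identically zero.*

*(c) The matrix $Q_{xy}=(w_x-w_y)K_{xy}$ has rank at most two, and for all sites $x,y,a,b$,*
$$Q_{xy}Q_{ab}+Q_{ya}Q_{xb}+Q_{ax}Q_{yb}=0. \tag{4}$$

*Proof.* (a) We have $u_{x+1}=Du_x$ for a fixed diagonal unitary $D$. Hence $K_{x+1,y+1}(\xi)=K_{xy}(\xi_{\cdot+1})$.

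(b) By the Sherman–Morrison formula, $K_{xx}$ is either zero or $1/(\xi_x+\beta)$, with $\beta$ determined by the other variables. This gives the moment bound. Next let $\xi$ be supported on $n$ sites other than $a,b$. Then $K_{ab}=\sum_x\ell_x(w_a)\ell_x(w_b)/\xi_x$, where the $\ell_x$ are the Lagrange polynomials of those sites. All the coefficients are nonzero.

(c) Define a linear functional on polynomials of degree at most $2n-2$ by $\mathcal L(z^{i+j})=H_{ij}$. Let $P(z,w)=\sum_{i,j}(H^{-1})_{ij}z^iw^j$. Then $\mathcal L(fP(\cdot,w))=f(w)$ whenever $\deg f<n$. Consequently
$$\mathcal L\big(f(z)(z-w)P(z,w)\big)=0\qquad(\deg f\le n-2).$$
These are $n-1$ linear conditions on the polynomial $z\mapsto(z-w)P(z,w)$, which has degree at most $n$. They are independent because $H$ is invertible. The polynomial therefore lies in a two-dimensional space that does not depend on $w$. So $Q$ is antisymmetric of rank at most two, and its $4\times4$ Pfaffians vanish. This is (4). ∎

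### A.2 Integration by parts

Call a function $f$ of $\xi$ *admissible* if it is bounded, is smooth outside an algebraic hypersurface, and satisfies there
$$|\nabla f|\le C_f\sum_R\frac{|\nabla R|}{(1+|R|)^{3/2}}$$
for some finite family of rational functions $R$. For vectors, write $a\cdot b=\sum_ia_ib_i$.

**Lemma 2.** *Let $F$ and $c_x$, $x\in J$, be admissible functions with values in $\mathbb C^m$. Then*
$$\Big|\mathbb E\sum_{x\in J}c_x\cdot\partial_xF\Big|^2\le\mathbb E\|F\|^2\ \mathbb E\Big[\sum_{x\in J}\|c_x\|^2+\sum_{x,y\in J}\|\bar\partial_yc_x\|\,\|\bar\partial_xc_y\|\Big]. \tag{5}$$
*If the $\xi_x$ have variance $\tau^2$, the same holds with $\|c_x\|^2$ replaced by $\tau^{-2}\|c_x\|^2$.*

*Proof.* Fix all variables except $\xi_x$. A rational function $R$ takes almost every value at most $\deg R$ times, so the area formula gives
$$\int_{\mathbb C}|\partial_xR|^2(1+|R|)^{-3}\,d^2\xi_x\le C\deg R.$$
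Thus admissible functions have gradients in the Gaussian $L^2$ space. Almost every real line parallel to a coordinate axis misses the exceptional hypersurface, which has real codimension two. Admissible functions therefore belong to the Gaussian Sobolev space $W^{1,2}$. By density, it suffices to prove (5) for smooth compactly supported functions.

Put $\delta_x=\bar\xi_x-\partial_x$. Integration by parts gives
$$\mathbb E\sum_xc_x\cdot\partial_xF=\mathbb E\,F\cdot\sum_x\delta_xc_x.$$
The operator $\delta_x$ is the adjoint of $\bar\partial_x$, and $[\bar\partial_y,\delta_x]=\mathbf 1_{x=y}$. Therefore
$$\mathbb E\Big\|\sum_x\delta_xc_x\Big\|^2=\mathbb E\sum_x\|c_x\|^2+\mathbb E\sum_{x,y}\langle\bar\partial_yc_x,\bar\partial_xc_y\rangle.$$
Cauchy–Schwarz gives (5). The last statement follows by rescaling $\xi$. ∎

## B Two Estimates on Blocks of the Inverse

For a nonempty set $J$ of sites, define
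$$\Lambda_J=\big(|J|+\|K_{JJ}\|^2\big)^{1/2}.$$
Let $Z(s)=\mathbb E\Lambda_J^{3/2}$, where $J$ is any arc of $s$ consecutive sites. Lemma 1 gives $Z(1)\le C$.

### B.1 Diagonal blocks control off-diagonal blocks

**Lemma 3.** *For any nonempty sets of sites $B,J$, not necessarily disjoint,*
$$\mathbb E\left(\frac{\|K_{BJ}\|^2}{\Lambda_J}\right)^{3/2}\le C\,\mathbb E\|K_{BB}\|^{3/2}.$$

*Proof.* Fix a vector $g$ supported on $B$, and put
$$v=Kg,\qquad\zeta=g^\top Kg,\qquad\Lambda=\Lambda_J,\qquad\Theta=\|v_J\|^2/\Lambda.$$
By (3), $\partial_yv_x=-K_{xy}v_y$ and $\partial_y\zeta=-v_y^2$. For $x\in J$, define
$$\rho_x^2=1+\|K_{xJ}\|^2,\qquad m_x^2=\Lambda|v_x|^2+\rho_x^2.$$
Then $\sum_{x\in J}m_x^2=\Lambda^2(1+\Theta)$.

Let $h$ be the square of a fixed nonzero smooth real function supported in $[1/2,2]$, so that $h+|h'|\le C\sqrt h$. We apply Lemma 2 to
$$F=\frac{\zeta}{1+|\zeta|^2},\qquad c_x=h(\Theta)\frac{\bar v_x^2}{m_x^2}.$$
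The function $F$ is admissible. On the support of $c_x$, every entry $R$ of $v_J$ or $K_{JJ}$ satisfies $1+|R|\le C\Lambda$, and the chain rule gives $|\nabla c_x|\le C\Lambda^{-1/2}\sum_R|\nabla R|/(1+|R|)$. So $c_x$ is admissible too.

*The left side of (5).* Since $\partial_\zeta F=(1+|\zeta|^2)^{-2}$, Cauchy–Schwarz gives
$$-\sum_xc_x\partial_xF=\frac{h(\Theta)}{(1+|\zeta|^2)^2}\sum_x\frac{|v_x|^4}{m_x^2}\ge\frac{h(\Theta)}{(1+|\zeta|^2)^2}\,\frac{\Theta^2}{1+\Theta}\ge c\,h(\Theta)\mathbf 1_{|\zeta|\le1}.$$

*The right side of (5).* We have $|c_x|\le h(\Theta)/\Lambda$ and $|J|\le\Lambda^2$, so $\sum_x|c_x|^2\le Ch(\Theta)$. For $x,y\in J$ and $\Theta\le2$, (3) gives
$$|\partial_y\Lambda|\le\rho_y^2,\qquad|\partial_ym_x^2|\le|K_{xy}|m_xm_y+|v_x|^2\rho_y^2,$$
$$|\partial_y\Theta|\le\frac{\|v_J\|\rho_y|v_y|+\Theta\rho_y^2}{\Lambda}\le\frac{Cm_y^2}{\Lambda}.$$
Using $|v_x|\le m_x/\sqrt\Lambda$, we obtain
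$$|\bar\partial_yc_x|\le\frac{C\sqrt{h(\Theta)}}{\Lambda}\,\frac{m_y}{m_x}\Big(|K_{xy}|+\frac{m_xm_y}{\Lambda}\Big).$$
The ratios $m_y/m_x$ cancel in the products appearing in (5). Hence $\sum_{x,y}|\bar\partial_yc_x||\bar\partial_xc_y|\le Ch(\Theta)$.

*Conclusion.* Lemma 2 now yields
$$\mathbb Eh(\Theta)\le\mathbb P(|\zeta|>1)+C\big(\mathbb E\min(1,|\zeta|^2)\ \mathbb Eh(\Theta)\big)^{1/2},$$
and so $\mathbb Eh(\Theta)\le C\,\mathbb E\min(1,|\zeta|^2)$. Replacing $g$ by $g/\sqrt\tau$ divides both $\Theta$ and $\zeta$ by $\tau$. Integrating against $\tau^{1/2}d\tau$ on $(0,\infty)$ gives
$$\mathbb E\Theta^{3/2}\le C\,\mathbb E|\zeta|^{3/2}.$$
Finally let $g$ be an independent standard complex Gaussian vector on $B$. Then $\mathbb E_g\Theta=\|K_{BJ}\|^2/\Lambda$ and $\mathbb E_g|\zeta|^2=2\|K_{BB}\|^2$. Jensen's inequality on each side finishes the proof. ∎

Suppose an arc $I$ is split into $N$ arcs $B_i$ of length $s$. Then $\Lambda_I\le\sqrt{Ns}+\sum_i\|K_{B_iI}\|^2/\Lambda_I$. Lemma 3 gives
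$$Z(Ns)\le CN^{3/2}Z(s). \tag{6}$$
In particular, $Z$ is finite.

### B.2 Off-diagonal blocks are small at most scales

Fix $s$, and define
$$B_l=\{ls+1,\dots,ls+s\},\qquad R_{ll'}=\|K_{B_lB_{l'}}\|,\qquad r(l)=\mathbb ER_{0l}^{3/2}.$$
We have $r(-l)=r(l)$. Writing $R_{0l}^2=(R_{0l}^2/\Lambda_{B_l})\Lambda_{B_l}$, Lemma 3 and Cauchy–Schwarz give
$$r(l)\le CZ(s). \tag{7}$$
The next lemma improves (7) by using the Hankel structure.

**Lemma 4.** *Suppose $l_1\ge8$, $l_{i+1}\ge8l_i$ and $(l_k+1)s\le M/16$. Then*
$$\sum_{i=1}^kr(l_i)\le Ck^{13/16}Z(s).$$

*Proof.* Fix a site $b\in[M/4,3M/4]$ and a sign. Let $J_i=B_{\pm l_i}$, with the same sign for all $i$. Put $\kappa_{ij}=\min(1,2^{i-j})$.

**Step 1: an almost triangular system.** For $|x|\le M/16$, define
$$\alpha_x=\frac Ms\,\frac{w_x-1}{w_x-w_b}.$$
Then $2|x|/s\le|\alpha_x|\le6|x|/s$. In particular $|\alpha_a|\le6$ on $B_0$, and $|\alpha_x/\alpha_y|\le2^{i-j}$ for $x\in J_i$, $y\in J_j$, $i<j$. Hence
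$$\frac{|\alpha_x|+1}{|\alpha_x-\alpha_y|}\le4\kappa_{ij}\qquad(x\in J_i,\ y\in J_j,\ i\ne j). \tag{8}$$

Let $g$ be an independent standard complex Gaussian vector on $B_0$, and put $g'_a=\alpha_ag_a$. Define
$$v=Kg,\qquad v'=Kg',\qquad\zeta=g^\top Kg,\qquad\zeta'=g^\top Kg'.$$
By Lemma 1(b), $v_b\ne0$ almost surely. Set
$$\phi_x=\frac{K_{xb}}{v_b},\qquad\theta_x=v_x-\zeta\phi_x,\qquad\theta'_x=v'_x-\zeta'\phi_x,$$
$$e_x=(\phi_x,\theta_x,\theta'_x),\qquad L_{xy}=K_{xy}-\phi_xv_y.$$
Direct differentiation using (3) gives
$$\partial_ye_x=-L_{xy}e_y,\qquad\partial_yL_{xx'}=-L_{xy}L_{yx'}. \tag{9}$$
For example, $\partial_y\phi_x=-K_{xy}\phi_y+\phi_xv_y\phi_y$, and $\partial_y\theta'_x=-K_{xy}v'_y+\phi_xv_yv'_y+\zeta'L_{xy}\phi_y$.

Divide (4) by $(w_x-w_b)(w_y-w_b)(w_a-w_b)$. It becomes
$$(\alpha_x-\alpha_y)K_{xy}K_{ab}+(\alpha_y-\alpha_a)K_{ya}K_{xb}+(\alpha_a-\alpha_x)K_{ax}K_{yb}=0.$$
Multiplying by $g_a/v_b$ and summing over $a\in B_0$ gives
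$$(\alpha_x-\alpha_y)L_{xy}=\alpha_x(v_x\phi_y-v_y\phi_x)-(v'_x\phi_y-v'_y\phi_x). \tag{10}$$
The right side is unchanged when $v,v'$ are replaced by $\theta,\theta'$. By (8),
$$|L_{xy}|\le C\kappa_{ij}\|e_x\|\|e_y\|\qquad(x\in J_i,\ y\in J_j,\ i\ne j). \tag{11}$$

**Step 2: the test functions.** For $x\in J_i$, define
$$\mathbf m_x=(s^{-1/2},e_x,L_{xJ_i},L_{J_ix}),\qquad m_x=\|\mathbf m_x\|,\qquad S_i=\sum_{x\in J_i}m_x^2.$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,18]$ and zero on $[19,\infty)$. Put
$$F=\frac{(-\bar\zeta,\ |\zeta|^2,\ \zeta)}{1+|\zeta|^2},\qquad c_x=\chi(S_i)\frac{(\bar\phi_x^2,\ 2\bar\phi_x\bar\theta_x,\ \bar\theta_x^2)}{m_x^2}.$$
For almost every fixed $g$, these are admissible. Indeed, $c_x$ is a smooth compactly supported function of finitely many rational functions. We have $\|F\|^2\le2\min(1,|\zeta|^2)$ and $\|c_x\|\le C$.

Since $\partial_\zeta F=(\bar\zeta^2,\bar\zeta,1)/(1+|\zeta|^2)^2$ and $v_x=\zeta\phi_x+\theta_x$,
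$$-\sum_{x\in J_i}c_x\cdot\partial_xF=\frac{\chi(S_i)}{(1+|\zeta|^2)^2}\sum_{x\in J_i}\frac{|v_x|^4}{m_x^2}\ge\frac{\chi(S_i)\|v_{J_i}\|^4}{(1+|\zeta|^2)^2S_i}. \tag{12}$$
Define
$$\Gamma_i=|\zeta|+|\zeta'|+\|v_{J_i}\|+\|v'_{J_i}\|+\|K_{J_iJ_i}\|,\qquad E_i=\{\|\phi_{J_i}\|\le1\}.$$
On $E_i\cap\{\Gamma_i\le1\}$ we have $S_i\le1+9+8=18$. On that event, (12) is at least $c\|v_{J_i}\|^4$.

**Step 3: the cross derivatives.** Let $x\in J_i$ and $y\in J_j$. The product $\|\bar\partial_yc_x\|\|\bar\partial_xc_y\|$ vanishes unless $S_i,S_j\le19$, so assume these bounds. By (9),
$$\partial_y\mathbf m_x=-(0,\ L_{xy}e_y,\ L_{xy}L_{yJ_i},\ L_{yx}L_{J_iy}).$$
We have $\|L_{yJ_i}\|\le Cm_y$ and $\|L_{J_iy}\|\le C\kappa_{ij}m_y$. This follows from the definition of $m_y$ if $i=j$, and from (11) otherwise. Therefore
$$\|\partial_y\mathbf m_x\|\le C\omega_{xy}m_y,\qquad\text{where }\omega_{xy}=|L_{xy}|+\kappa_{ij}|L_{yx}|.$$
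The chain rule gives
$$\|\bar\partial_yc_x\|\le C\,\frac{m_y}{m_x}\Big(\omega_{xy}+m_x\sum_{x'\in J_i}m_{x'}\omega_{x'y}\Big).$$
The matrix in parentheses has Frobenius norm at most $(1+S_i)\|\omega_{J_iJ_j}\|$ on $J_i\times J_j$. Moreover,
$$\|\omega_{J_iJ_j}\|\le C\kappa_{ij}\min(1,\Gamma_i+\Gamma_j).$$
For $i\ne j$, this follows from (8), (10), (11) and $\|\phi_{J_i}\|,\|\phi_{J_j}\|\le\sqrt{19}$. For $i=j$, it follows from $S_i\le19$ and the definition of $L$.

The ratios $m_y/m_x$ again cancel, and $\kappa_{ij}\kappa_{ji}=2^{-|i-j|}$. Summing over all pairs of blocks, we get
$$\sum_{x,y}\|\bar\partial_yc_x\|\|\bar\partial_xc_y\|\le C\sum_{i=1}^k\min(1,\Gamma_i^2). \tag{13}$$

**Step 4: integration over levels.** Put $\hat\Gamma_i=\Gamma_i+\sqrt s$. For $\tau\ge\sqrt s$, apply Steps 1–3 to the variables $\tau\xi$. This divides $K,v,\zeta,\Gamma_i$ by $\tau$ and leaves $\phi$ unchanged. The term $\tau^{-2}\sum_x\|c_x\|^2$ in Lemma 2 is at most $Cks/\tau^2$, and $s/\tau^2\le\min(1,\hat\Gamma_i^2/\tau^2)$.

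Apply Lemma 2 conditionally on $g$, and then Cauchy–Schwarz in $g$. By (12) and (13),
$$\tau^{-4}\sum_i\mathbb E\big[\|v_{J_i}\|^4\mathbf 1_{E_i}\mathbf 1_{\hat\Gamma_i\le\tau}\big]\le C\Big(\mathbb E\min\big(1,\tfrac{|\zeta|^2}{\tau^2}\big)\Big)^{1/2}\Big(\sum_i\mathbb E\min\big(1,\tfrac{\hat\Gamma_i^2}{\tau^2}\big)\Big)^{1/2}.$$
This also holds for $\tau<\sqrt s$, since the left side is then zero.

Taking second moments in $g$ and using (7), we have $\mathbb E|\zeta|^{3/2}\le\mathbb E\hat\Gamma_i^{3/2}\le CZ(s)$. Integration against $\tau^{1/2}d\tau$ and Cauchy–Schwarz thus give
$$\sum_i\mathbb E\big[\|v_{J_i}\|^4\hat\Gamma_i^{-5/2}\mathbf 1_{E_i}\big]\le C\sqrt k\,Z(s).$$
By Hölder's inequality,
$$\sum_i\mathbb E\big[\|v_{J_i}\|^{3/2}\mathbf 1_{E_i}\big]\le C\big(\sqrt kZ(s)\big)^{3/8}\big(kZ(s)\big)^{5/8}=Ck^{13/16}Z(s). \tag{14}$$

**Step 5: removing $g$ and $b$.** Condition on $K$, and suppose $\|K_{J_ib}\|\le\|K_{B_0b}\|$. The variable $v_b$ is complex Gaussian with variance $\|K_{B_0b}\|^2$, so $\mathbb P_g(E_i)\ge e^{-1}$.

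Write $R=\|K_{B_0J_i}\|$. The variable $\|v_{J_i}\|^2$ is a weighted sum of independent exponential variables with total mean $R^2$. Hence $\mathbb E_ge^{-\beta\|v_{J_i}\|^2}\le1/(1+\beta R^2)$ for $\beta>0$. Taking $\beta=e^3/R^2$ gives $\mathbb P_g(\|v_{J_i}\|^2\le e^{-3}R^2)\le e^{-2}$. It follows that
$$\mathbb E_g\big[\|v_{J_i}\|^{3/2}\mathbf 1_{E_i}\big]\ge cR^{3/2}.$$

Define $r_b(l)=\mathbb E\big[R_{0l}^{3/2}\mathbf 1\{\|K_{B_lb}\|\le\|K_{B_0b}\|\}\big]$. By (14),
$$\sum_ir_b(\pm l_i)\le Ck^{13/16}Z(s)$$
for either sign and every $b\in[M/4,3M/4]$. Translation invariance gives $r(l)\le r_b(l)+r_{b-ls}(-l)$. Average this over $b\in[3M/8,5M/8]$ and sum over $l=l_1,\dots,l_k$. All the shifted sites $b-l_is$ lie in $[M/4,3M/4]$, so extending the sum over $b$ to that range costs only a constant factor. ∎

## C Proof of Theorem 1

### C.1 Induction on scales

**Lemma 5.** *There is an absolute constant $\delta_0>0$ such that $Z(s)^{2/3}\le Cs^{1-\delta_0}$ for every power of two $s\le M$.*

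*Proof.* Let $k$ be a large integer, and suppose $2^ks\le M/16$. For $0\le i<k$, let $r_i^*$ be the maximum of $r(l)$ over $2^i\le l<2^{i+1}$. Apply Lemma 4 to the maximizers with $i\ge3$ in each residue class of $i$ modulo four, and use (7) for $i<3$. This gives $\sum_{i<k}r_i^*\le Ck^{13/16}Z(s)$.

For $j\le k$, we have
$$4^{-j}\sum_{0\le l,l'<2^j}r(l-l')\le2^{-j}r(0)+2\sum_{i<j}2^{i-j}r_i^*.$$
Summing over $j$ shows that, for some $j\in(k/2,k]$, the left side is at most $C\epsilon Z(s)$, where $\epsilon=k^{-3/16}$.

Fix this $j$. Let $N=2^j$ and $I=B_0\cup\dots\cup B_{N-1}$. Define
$$D_l=\Lambda_{B_l},\qquad\Theta_l=\frac{\|K_{B_lI}\|^2}{\Lambda_I},\qquad\Theta_{ll'}=\frac{R_{ll'}^2}{D_l},$$
$$\Xi^{3/2}=\frac1N\sum_l\big(D_l^{3/2}+\Theta_l^{3/2}\big)+\frac1{N^2}\sum_{l,l'}\big(\Theta_{ll'}^{3/2}+\epsilon^{-1}R_{ll'}^{3/2}\big).$$
Lemma 3 and the choice of $j$ give $\mathbb E\,\Xi^{3/2}\le CZ(s)$. Also $\Xi^2\ge s$.

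We bound $\Lambda_I^2=Ns+\sum_{l,l'}R_{ll'}^2$ by splitting the pairs into three groups. Put $\beta=\epsilon^{-4/9}$.

- At most $N\beta^{-3/2}$ indices $l$ satisfy $D_l>\beta\Xi$. Their rows contribute $\Lambda_I\sum\Theta_l\le\Lambda_IN\Xi\beta^{-1/2}$, by Hölder's inequality.
- Pairs with $D_l\le\beta\Xi$ and $\Theta_{ll'}>\beta^4\Xi$ contribute at most $\beta\Xi(\beta^4\Xi)^{-1/2}\sum\Theta_{ll'}^{3/2}\le N^2\Xi^2/\beta$.
- The remaining pairs have $R_{ll'}^2\le\beta^5\Xi^2$. They contribute at most $\beta^{5/4}\Xi^{1/2}\sum R_{ll'}^{3/2}\le N^2\Xi^2/\beta$.

Hence $\Lambda_I^2\le CN^2\Xi^2(N^{-1}+\beta^{-1})$, and
$$Z(Ns)\le C\big(2^{-k/2}+k^{-1/12}\big)^{3/4}N^{3/2}Z(s).$$
The constant $C$ does not depend on $k$. We can therefore fix $k$ so that $Z(Ns)\le\frac12N^{3/2}Z(s)$.

Starting from $s_0=1$, repeat this step as long as $2^ks_m\le M/16$. We obtain powers of two $s_m\le2^{km}$ with
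$$Z(s_m)\le C2^{-m}s_m^{3/2}\le Cs_m^{3/2-1/k}.$$
Every power of two $s\le M$ lies in $[s_m,2^{k+4}s_m]$ for some $m$. By (6), the lemma holds with $\delta_0=2/(3k)$. ∎

### C.2 From blocks to singular values

Choose $p\in(1,3/2]$ with $1/p>1-\delta_0$.

Let $I,J$ be dyadic arcs of length $s$ that are neither equal nor adjacent. Let $w_*$ be the midpoint of $J$ on the unit circle. For $x\in I$ and $y\in J$, we have $|w_y-w_*|\le\pi s/M$ and $|w_x-w_*|\ge6s/M$. Thus
$$K_{xy}=\sum_{m\ge0}Q_{xy}\frac{(w_y-w_*)^m}{(w_x-w_*)^{m+1}}.$$
By Lemma 1(c), the $m$-th term is a matrix of rank at most two. Its entries are bounded by $2(\pi/6)^m|K_{xy}|$. Therefore
$$\|K_{IJ}\|_{S_p}\le C\|K_{IJ}\|. \tag{15}$$

Assign each pair of sites at circular distance at least two to the largest $s$ for which their dyadic arcs are neither equal nor adjacent. This gives
$$K=K^{\mathrm{near}}+\sum_{s=1,2,4,\dots,M/4}K^{(s)}.$$
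The matrix $K^{\mathrm{near}}$ consists of three cyclic diagonals, so $\mathbb E\|K^{\mathrm{near}}\|_{S_p}^p\le CM$ because $Z(2)\le C$.

The two arcs of any block of $K^{(s)}$ are offset by $\pm2s$ or $\pm3s$, and lie in a common arc of length $4s$. Thus $K^{(s)}$ is a sum of at most four matrices, each with at most one nonzero block in every block row and block column. By (15) and Lemma 5,
$$\big(\mathbb E\|K^{(s)}\|_{S_p}^p\big)^{1/p}\le C(M/s)^{1/p}s^{1-\delta_0}.$$
The exponent of $s$ is negative. Minkowski's inequality now gives
$$\mathbb E\sum_j\sigma_j(H)^{-p}=\mathbb E\|K\|_{S_p}^p\le CM.$$
Since $2n\le M<4n$, the moment bound follows. Markov's inequality gives the bound on $\sigma_n$. ∎

## D Proof of Theorem 2

**Real and complex entries have the same limit.** Expand
$$\frac1n\mathbb E\operatorname{tr}(\mathsf H_n\mathsf H_n^*)^k=n^{-k-1}\sum_{i_1,j_1,\dots,i_k,j_k}\mathbb E\prod_{l=1}^kz_{a_l}\bar z_{b_l},$$
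where $a_l=i_l+j_l$, $b_l=i_{l+1}+j_l$ and $i_{k+1}=i_1$. The indices are determined by $(i_1,a,b)$, and $\sum_la_l=\sum_lb_l$.

For complex Gaussian entries, Wick's formula uses the $k!$ pairings that match each $a$ with a $b$. Each contributes at most $2^k$. For real Gaussian entries these pairings contribute the same amounts. Every other pairing imposes a nontrivial linear equation on its $k$ values, and so contributes $O_k(1/n)$.

The two sequences of moments therefore have the same limits. By [5] and uniform integrability, these limits are the even moments of $\mu_H$. They are at most $2^kk!$, so they determine the law. Thus the mean singular value distribution of $\mathsf H_n$ converges weakly to the law of $|x|$ under $\mu_H$. Theorem 1 and lower semicontinuity give $\int|x|^{-p}d\mu_H\le C$.

**The second negative moment.** For $\eta>0$, put $G=(HH^*+\eta^2)^{-1}$. Since $H$ is symmetric, $I-H^*GH=\eta^2\bar G$. Hence
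$$\bar\partial_x(u_x^\top H^*Gu_x)=\big(u_x^\top(I-H^*GH)\bar u_x\big)\big(u_x^*Gu_x\big)=\eta^2(u_x^*Gu_x)^2.$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(GHH^*)=\sum_x\mathbb E\,\xi_xu_x^\top H^*Gu_x=\eta^2\sum_x\mathbb E(u_x^*Gu_x)^2\le\eta^2\,\mathbb E\operatorname{tr}G^2.$$
Let $n\to\infty$ along powers of two, so that $M=2n$. We obtain
$$\int\frac{x^2}{x^2+2\eta^2}\,d\mu_H\le\int\frac{4\eta^2}{(x^2+2\eta^2)^2}\,d\mu_H.$$
As $\eta\to0$, the left side tends to one, because $\mu_H$ has no atom at zero. If $x^{-2}$ were integrable, the right side would tend to zero by dominated convergence. This is a contradiction. ∎

## E Proof of Theorem 3

### E.1 Reduction to one channel

Put
$$S_t=\frac{X^{(t)\top}X^{(t)}}n,\qquad G_t=(S_t+\gamma^{-1})^{-1},\qquad U_t=\frac{G_tX^{(t)\top}Y^{(t)}}n.$$
The first-order conditions for (1) give
$$\hat W_t=U_t+\gamma^{-1}G_t\hat W_0,\qquad\Big(\frac\gamma\lambda+\sum_tG_tS_t\Big)\hat W_0=\sum_tU_t.$$
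Consequently
$$\|\hat W_t-U_t\|\le\|\hat W_0\|\le\frac\lambda\gamma\sum_{t'}\|U_{t'}\|. \tag{16}$$

### E.2 Sliding windows

Constants in this subsection may depend on the quantities listed in Theorem 3(a). The covariance of a test window has operator norm at most $\|\psi\|_{\ell^1}^2$. By (16), it suffices to prove $\limsup_n\frac1n\mathbb E\|U_t\|^2\le C\gamma^{1/2-\delta}$ for each channel. We drop the index $t$.

**The inputs.** Let $m=\min(n,d)$, and let $H(z)$ be the leading $m\times m$ block of $X$. By Wiener's lemma, $\varepsilon=\pi*z$ for a summable filter $\pi$. Let $\Pi=(\pi_{j-l})_{0\le l,j<m}$, whose operator norm is at most $\|\pi\|_{\ell^1}$. The $(i,j)$ entry of $H(\varepsilon)-H(z)\Pi$ is $\sum_{l\notin[0,m)}\pi_{j-l}z_{i+l}$. Summability of $\pi$ gives
$$\mathbb E\|H(\varepsilon)-H(z)\Pi\|^2=o(m^2).$$
By the Hoffman–Wielandt inequality for singular values and [5], the mean singular value distribution of $H(z)\Pi/\sqrt m$ converges to the law of $|x|$ under $\mu_H$. Also
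$$\sigma_j(X)\ge\sigma_j(H(z))\ge\sigma_j(H(z)\Pi)/\|\pi\|_{\ell^1}.$$
Theorem 2 therefore gives, for each $\gamma$,
$$\limsup_n\frac1n\mathbb E\sum_{j=1}^m\Big(\frac{\sigma_j(X)^2}n+\frac1\gamma\Big)^{-p/2}\le C\lim_n\Big(\frac mn\Big)^{1-p/2}\le C. \tag{17}$$

**The targets.** After reversing its rows, $Y$ is a submatrix of a circulant matrix of size $n+q-1$. The singular values of this circulant are the moduli of the discrete Fourier sums of $n+q-1$ consecutive terms of $z$. By Assumption 1, these sums have sub-Gaussian norm at most $C\sqrt n$. Hence, for every fixed $r'\ge1$,
$$\frac1n\mathbb E\operatorname{tr}(YY^\top/n)^{r'}\le C_{r'}. \tag{18}$$

**Conclusion.** Fix $r\in(1,p)$, with conjugate exponent $r'$. We have
$$\|U\|^2=\operatorname{tr}\big(\varphi_\gamma(XX^\top/n)\,YY^\top/n\big).$$
Moreover $\varphi_\gamma(0)=0$ and $\varphi_\gamma(s)^r\le\gamma^{r-p/2}(s+1/\gamma)^{-p/2}$. Apply Hölder's inequality to the trace and then to the expectation. This requires no independence between $X$ and $Y$. By (17) and (18),
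$$\limsup_n\frac1n\mathbb E\|U\|^2\le C\gamma^{1-p/(2r)}.$$
This proves (a) with $\delta=(p/r-1)/2$.

### E.3 Independent windows

In (b), $X^{(t)}$ and $Y^{(t)}$ are independent matrices with i.i.d. standard Gaussian entries. Thus
$$\mathcal R_n=1+\frac1{Tq}\sum_t\mathbb E\|\hat W_t\|^2,\qquad\frac1q\mathbb E\|U_t\|^2=\frac1n\mathbb E\operatorname{tr}\varphi_\gamma(S_t).$$
The last quantity converges to the integral in (2). Comparing the minimum of (1) with its value at zero gives $\mathbb E\|\hat W_0\|^2\le\lambda Tq$, uniformly in $\gamma$. The first inequality of (16) and the triangle inequality in $L^2$ prove (b). ∎

## F Limitations

The proof gives values of $p-1$ and $\delta$ that are positive but small, and it does not identify the sharp exponent. The finite-dimensional Theorem 1 concerns complex Gaussian entries. For real and non-Gaussian series, our statements take $n\to\infty$ before $\gamma\to\infty$. Theorem 3 requires a horizon proportional to $n$ and $\lambda\le\gamma$. It therefore does not cover one-step-ahead forecasting or fully shared weights.
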